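\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\def\ul{\underline}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A complexity dichotomy for the minimal time control\\ of inhomogeneous landfills}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ non-interacting cells that obey the landfill model of Rapaport,
Bayen, Sebbah, Donoso and Torrico. The cells share their kinetics, their target and
their re-circulation flow, and differ only in their initial states. A bound $M$ on the
mass of a cell and a smooth, efficiently computable, unimodal growth function $\mu$
are fixed. The solubilization law is piecewise linear and is part of the input. If
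$\mu$ is increasing or log-concave on $(0,M]$, the minimal time and a nearly optimal
control can be computed in time polynomial in the size of the data, their conditioning
and the inverse of the accuracy. For every other $\mu$, approximating the minimal time
in this sense is NP-hard, and there can be exponentially many locally optimal controls.
For the Haldane function, the transition occurs at an explicit critical mass.
\end{abstract}

\section{Introduction}

The operator of a landfill acts on it mainly by re-circulating leachate, which turns
solid waste into a soluble substrate. Bacteria consume this substrate, but may be
inhibited when it accumulates. Rapaport, Bayen, Sebbah, Donoso and Torrico \cite{RBSDT}
modelled this process for a homogeneous landfill and studied how to bring both forms of
the substrate below given thresholds in minimal time. They assume only an increasing
solubilization law $f$ and a unimodal growth function $\mu$, and they describe a
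synthesis with at most three switchings. In their conclusion, they raise the question
of the impact of spatial inhomogeneity on the optimal strategy.

The saturation phenomenon met in \cite{RBSDT} was later studied for general planar
systems by Bayen and Cots \cite{BC}, and re-circulation was included in a two-step
digestion model in \cite{LERH}. A minimal time synthesis with two patches is known for
a different process, the treatment of a water resource \cite{RRR}. For many tanks,
Taylor, Rapaport and Dochain \cite{TR,TRD} obtained convex relaxations which rely on
the concavity of the kinetics; the Haldane function is listed as future work in
\cite{TR}. Driving many systems with one input is the subject of ensemble control
\cite{Li}, and hardness results in control are surveyed in \cite{BT}. We know of no
earlier complexity result for the landfill model.

In this work, we determine for which growth functions the problem remains tractable
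under the simplest kind of inhomogeneity. The landfill consists of $n$ copies of the
system of \cite{RBSDT}, which do not interact and receive the same flow. Equivalently,
a homogeneous landfill is driven in open loop from an initial state known to lie in a
list of $n$ states. We fix a unimodal $\mu$, smooth and efficiently computable, and a
bound $M$ on the mass of a cell. The law $f$ is piecewise linear and is part of the
input. For well-conditioned data and inverse polynomial accuracy, as defined in
Section \ref{sec-model}, we prove the following dichotomy.
\begin{itemize}
\item[-] If $\mu$ is increasing or log-concave on $(0,M]$, the problem can be solved
in polynomial time (Theorem \ref{th-easy}). For log-concave $\mu$, it reduces to a
family of convex programs, although $\mu$ need not be concave or monotone.
\item[-] In all other cases, the problem is NP-hard (Theorem \ref{th-hard}), even if
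only two of the cells can ever be inhibited.
\end{itemize}
Hence, unless $\mathrm{P}=\mathrm{NP}$, the synthesis of \cite{RBSDT} has no extension
to $n$ cells that holds under its own hypotheses and yields the minimal time
efficiently.

Two ingredients of the lower bound are classical: a reverse convex quadratic inequality
forces variables to be Boolean \cite{Ra}, and the Prouhet--Tarry--Escott triples
$(0,4,5)$ and $(1,2,6)$ have equal sums and equal sums of squares. The difficulty is to
realize arbitrary linear constraints and one such quadratic constraint with identical
cells and a scalar control.

Section \ref{sec-model} sets up the problem. Section \ref{sec-easy} treats increasing
and log-concave growth functions, and Section \ref{sec-hard} the remaining ones.
Section \ref{sec-ex} applies the criterion to the usual kinetics and discusses the
scope of the results.

\section{Model and preliminaries}\label{sec-model}

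Fix a rational number $M>0$ and a function $\mu:[0,M]\to\R_+$. In cell
$i\in\{1,\dots,n\}$, the unsolubilized substrate $S_{1,i}$, the solubilized substrate
$S_{2,i}$ and the biomass $X_i$ satisfy
\begin{equation}\label{sys}
\left\{\begin{array}{lll}
\dot S_{1,i}&=&-uf(S_{1,i}),\\
\dot S_{2,i}&=&uf(S_{1,i})-\mu(S_{2,i})X_i,\\
\dot X_i&=&\mu(S_{2,i})X_i,
\end{array}\right.
\end{equation}
where $u:\R_+\to[0,1]$ is measurable. The initial concentrations are positive, and the
conserved masses $M_i:=S_{1,i}+S_{2,i}+X_i$ are at most $M$. Given
$\ul S_1,\ul S_2\in(0,M)$, the target is
\[
\mathcal T:=\{S_{1,i}\le\ul S_1\mbox{ and }S_{2,i}\le\ul S_2\mbox{ for all }i\}.
\]
It is invariant under $u=0$. We write $T(u)$ for the first entry time into
$\mathcal T$, and $T^\star:=\inf_uT(u)$. Our first two hypotheses are those of
\cite{RBSDT}, with a finite description of $f$.

\medskip\noindent{\bf H0.} On $[0,M]$, $f$ is continuous, piecewise linear and
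increasing, and $f(0)=0$.

\medskip\noindent{\bf H1.} One has $\mu(0)=0$ and $\mu>0$ on $(0,M]$. For some
$S_2^\star\in(0,M]$, $\mu$ increases on $[0,S_2^\star]$ and decreases on
$[S_2^\star,M]$.

\medskip\noindent{\bf H2.} The function $\mu$ is $C^3$. For rational $s$, the value
$\mu(s)$ can be computed within $1/\ell$ in time polynomial in $\ell$ and in the size
of $s$.

\medskip\noindent{\bf Problem $\mathcal P(\mu,M)$.} The input consists of the nodes of
$f$, the $n$ initial states and the two thresholds, all rational, and of an integer
$L\ge2$ \emph{written in unary}, such that
\begin{equation}\label{cond}
X_i(0),\ \ul S_1,\ \mu(\ul S_2)\ \ge\ 1/L,\qquad
\mbox{the slopes of $f$ lie in }[1/L,L].
\end{equation}
The output is a rational number within $1/L$ of $T^\star$.

\medskip
Thus a polynomial algorithm may take time polynomial in $L$, and hardness cannot come
from exponentially large rates or exponentially fine accuracy. Constants $c,C$ depend
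only on $(\mu,M)$, and $\poly(L)$ stands for a bound of the form $CL^C$.

Let $w(t):=\int_0^tu$ be the pumping time. Then $S_{1,i}=\sigma_i(w)$, where
$\sigma_i'=-f(\sigma_i)$. The function $a_i:=M_i-\sigma_i$ is increasing and
$LM$-Lipschitz, and $S_{2,i}=a_i(w)-X_i$. Each cell therefore obeys a scalar equation
\begin{equation}\label{scalar}
\dot X=\mu(a(t)-X)X,\qquad 0<X(0)<a(0),
\end{equation}
where the \emph{feed} $a(\cdot)$ is non-decreasing and at most $M$. We extend $\mu$ by
$0$ on $\R_-$. Since $\mu$ is Lipschitz, one has $X(0)\le X(t)<a(t)$, also when the
feed is discontinuous. We set
\[
h:=\mu'/\mu\quad\mbox{on }(0,M].
\]
As $h\ge0$ near $0$, there is $c>0$ such that $h\ge-c$. This gives a stability
estimate which does not deteriorate with time.

\begin{lemma}\label{lem-stab}
Let $X$ solve \eqref{scalar}, and let $\tilde X$ be absolutely continuous with values
in $[0,2M]$ and $\tilde X(0)=X(0)$. Then
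\[
|\tilde X(t)-X(t)|\le\Big(\frac M{X(0)}\Big)^{C}
\int_0^t\big|\dot{\tilde X}-\mu(a-\tilde X)\tilde X\big| .
\]
\end{lemma}

\begin{proof}
The function $e^{cs}\mu(s)$ is non-decreasing. Hence, for $s\in[0,M]$ and $s'\le M$,
\[
(\mu(s')-\mu(s))\,\mathrm{sgn}(s-s')\le ce^{cM}\mu(s)|s-s'| .
\]
Take $s=a-X$ and $s'=a-\tilde X$, so that $D:=\tilde X-X=s-s'$. With
$\zeta:=\dot{\tilde X}-\mu(s')\tilde X$, one has
$\dot D=\mu(s)D+\tilde X(\mu(s')-\mu(s))+\zeta$. It follows that
$\frac d{dt}|D|\le C\mu(s)|D|+|\zeta|$ almost everywhere. Since
$\int_0^t\mu(s)=\ln(X(t)/X(0))$, Gronwall's lemma concludes.
\end{proof}

For $\ul S_2<a\le M$ and $0<X<a$, the signed time needed to reach $S_2=\ul S_2$ with
$u=0$ is
\begin{equation}\label{Theta}
\Theta(a,X):=\int_{\ul S_2}^{a-X}\frac{ds}{\mu(s)(a-s)} .
\end{equation}
One has $S_2\le\ul S_2$ if and only if $\Theta\le0$, and
\begin{equation}\label{dTheta}
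\Theta_X=-\frac1{\mu(a-X)X},\qquad
\Theta_a=\frac1{\mu(a-X)X}-\int_{\ul S_2}^{a-X}\frac{ds}{\mu(s)(a-s)^2}.
\end{equation}
Put $\Theta^+:=\Theta$ if $a-X>\ul S_2$, and $\Theta^+:=0$ otherwise. On
$[\ul S_2,M]$ one has $\mu\ge\min(1/L,\mu(M))$. So, on $\{1/L\le X\le a\le M\}$, the
function $\Theta^+$ and its Lipschitz constant are bounded by $\poly(L)$. Finally, let
$\ul W$ be the least $w\ge0$ such that $\sigma_i(w)\le\ul S_1$ for all $i$. By
\eqref{cond}, $\ul W\le ML^2$.

\begin{proposition}\label{prop-exist}
An optimal control exists, $T^\star\le\poly(L)$, and $T^\star$ is the minimum of
\[
J(u,t):=t+\max_i\Theta^+\big(a_i(w(t)),X_i(t)\big)
\]
over all pairs $(u,t)$ such that $w(t)\ge\ul W$.
\end{proposition}

\begin{proof}
If $w(t)\ge\ul W$ and the pump is stopped at time $t$, the state is in $\mathcal T$ at
time $J(u,t)$. In particular $T^\star\le J(1,\ul W)\le\poly(L)$. Conversely,
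$J(u,T(u))=T(u)$. On a bounded time interval, the admissible functions $w$ form a
compact set for the uniform norm, and the state depends continuously on $w$ by Lemma
\ref{lem-stab}. As $\mathcal T$ is closed, the entry time is lower semi-continuous and
attains its minimum.
\end{proof}

\section{The increasing and log-concave cases}\label{sec-easy}

Without inhibition, the bang-bang structure found in \cite{RBSDT} persists for any
number of cells.

\begin{proposition}\label{prop-mono}
If $\mu$ is increasing on $[0,M]$, some optimal control equals $1$ on an interval
$[0,W]$ and $0$ afterwards, and $T^\star=J(1,W)$.
\end{proposition}

\begin{proof}
Take an optimal control, set $W:=w(T^\star)$, and replace $w(t)$ by $\min(t,W)$. On
$[0,T^\star]$ the feeds can only increase, and their final values are unchanged. By
comparison in \eqref{scalar}, no $X_i(T^\star)$ decreases. So the state is still in
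$\mathcal T$ at time $T^\star\ge W$, whence $J(1,W)\le T^\star$.
\end{proof}

For a general $\mu$, we take as unknowns the times spent at successive values of $w$.
Fix an integer $H=\poly(L)$ with $H\ge T^\star+2$, a step $\eta\in(0,1]$, and an
integer $K_0\ge1$ with $\ul W\le K_0\eta\le\ul W+2\eta$. For $K_0\le K\le H/\eta$, let
\[
\mathcal V_K:=\{\nu\in\R^K\;;\;\nu_j\ge\eta,\ \textstyle\sum_j\nu_j\le H\},\qquad
t_j:=\nu_1+\dots+\nu_j .
\]
Let $X_i^\nu$ solve \eqref{scalar} from $X_i(0)$, with the feed equal to $a_i(j\eta)$
on $(t_{j-1},t_j]$, and set
\[
J_K(\nu):=t_K+\max_i\theta_i(\nu),\qquad
\theta_i(\nu):=\Theta^+\big(a_i(K\eta),X_i^\nu(t_K)\big).
\]
Let $u^\nu$ be the control equal to $\eta/\nu_j$ on $(t_{j-1},t_j]$ and to $0$ after
$t_K$.

\begin{lemma}\label{lem-disc}
For every $\nu\in\mathcal V_K$, one has $T(u^\nu)\le J_K(\nu)+\poly(L)\eta$. For some
$K$ and some $\nu\in\mathcal V_K$, one has $J_K(\nu)\le T^\star+\poly(L)\eta$. If $\mu$
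is increasing, the latter holds with $\nu=(\eta,\dots,\eta)$.
\end{lemma}

\begin{proof}
If a control satisfies $w(t_j)=j\eta$ for all $j$, its feeds differ from the piecewise
constant ones by at most $LM\eta$. Lemma \ref{lem-stab} then gives
$|J(u,t_K)-J_K(\nu)|\le\poly(L)\eta$. Taking $u=u^\nu$ proves the first claim. Next,
take $(u,t)$ minimizing $J$, and continue with $u=1$ for a time at most $2\eta$, until
$w=K\eta$ with $K\ge K_0$. This changes $J$ by at most $\poly(L)\eta$. Let $t_K$ be the
new final time, and choose $t_j$ with $w(t_j)=j\eta$ for $j<K$. This defines the
required $\nu$. If $\mu$ is increasing, start from the pair $(1,W)$ of Proposition
\ref{prop-mono}.
\end{proof}

\begin{proposition}\label{prop-convex}
If $\mu$ is log-concave on $(0,M]$, the functions $\theta_i$ and $J_K$ are convex on
$\mathcal V_K$.
\end{proposition}

\begin{proof}
Fix $i$ and write $\alpha_j:=a_i(j\eta)$. The function
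\[
G_j(X):=\int_{X_i(0)}^X\frac{dx}{x\,\mu(\alpha_j-x)}
\]
is an increasing bijection from $(0,\alpha_j)$ onto $\R$, and $G_j(X_i^\nu)$ grows at
unit speed on $(t_{j-1},t_j]$. With $\Phi_j:=G_{j+1}\circ G_j^{-1}$, the numbers
$g_j:=G_j(X_i^\nu(t_j))$ thus satisfy
\[
g_1=\nu_1,\qquad g_{j+1}=\Phi_j(g_j)+\nu_{j+1}.
\]
One has $\Phi_j'(G_j(X))=\mu(\alpha_j-X)/\mu(\alpha_{j+1}-X)>0$. The logarithmic
derivative of this ratio with respect to $X$ is $h(\alpha_{j+1}-X)-h(\alpha_j-X)$,
which is non-positive since $h$ is non-increasing. So $\Phi_j$ is increasing and
concave, and by induction $g_K$ is a concave function of $\nu$. If
$\alpha_K\le\ul S_2$, then $\theta_i=0$. Otherwise
$\theta_i=\max(0,G_K(\alpha_K-\ul S_2)-g_K)$, which is convex.
\end{proof}

\begin{theo}\label{th-easy}
Assume {\bf H0}--{\bf H2}, and that $\mu$ is increasing or log-concave on $(0,M]$. Then
$\mathcal P(\mu,M)$ can be solved in polynomial time. A piecewise constant control $u$
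with $T(u)\le T^\star+1/L$ can also be computed in polynomial time.
\end{theo}

\begin{proof}
Choose $1/\eta=\poly(L)$ so that the errors in Lemma \ref{lem-disc} are below $1/(4L)$.
A quadrature of $1/f$ gives $K_0$, and there are $\poly(L)$ values of $K$. It suffices
to minimize each $J_K$ with inverse polynomial accuracy.

Euler's scheme computes the $\sigma_i$, then the $X_i^\nu$ and the $\theta_i(\nu)$,
within any $\xi>0$, in time polynomial in $1/\xi$ and in the size of the input. Indeed,
the equation for $\sigma_i$ is non-expansive, and Lemma \ref{lem-stab} applies to the
Euler polygon for $X_i^\nu$, rounding errors included. This settles the increasing
case, where only $J_K(\eta,\dots,\eta)$ is needed.

In the log-concave case, $J_K$ is the maximum of the convex functions $t_K$ and
$t_K+\theta_i$. At a given $\nu$, select $t_K$ if all computed values of the $\theta_i$
are at most $2\xi$. Otherwise select $t_K+\theta_i$ with the largest computed value.
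The selected function is within $3\xi$ of $J_K$ at $\nu$. In the second case
$\theta_i(\nu)>0$, and \eqref{dTheta} and the variational equation give
\[
\frac{\partial\theta_i}{\partial\nu_j}=-\frac{\mu(S(t_j))}{\mu(S(t_K))}
\exp\Big(-\int_{t_j}^{t_K}\mu'(S)X_i^\nu\,dt\Big),
\]
where $S$ is the feed minus $X_i^\nu$, taken left-continuous. The denominator is at
least $\min(1/L,\mu(M))$. The exponential is at most $e^{cM}$, because
$-\mu'(S)X_i^\nu\le c\dot X_i^\nu$. So this gradient is bounded by $\poly(L)$, and it
can be computed within $\xi$ in polynomial time, using finite differences for $\mu'$.

We thus obtain a vector $g$, with $|g|\le B=\poly(L)$, such that
$J_K(\nu')\ge J_K(\nu)+g\cdot(\nu'-\nu)-\poly(L)\xi$ for all $\nu'\in\mathcal V_K$. Let
$\nu^{l+1}$ be the Euclidean projection of $\nu^l-\alpha g^l$ on the simplex
$\mathcal V_K$, where $g^l$ is this vector at $\nu^l$. For a minimizer $\nu^*$,
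\[
|\nu^{l+1}-\nu^*|^2\le|\nu^l-\nu^*|^2
-2\alpha\big(J_K(\nu^l)-J_K(\nu^*)-\poly(L)\xi\big)+\alpha^2B^2 .
\]
Summing over $\ell$ steps shows that the best iterate has an error at most
$\poly(L)\xi+H^2/(\alpha\ell)+\alpha B^2/2$. Polynomial values of $1/\xi$, $1/\alpha$
and $\ell$ therefore suffice. The control is $u^\nu$ for the best $\nu$ found.
\end{proof}

\section{Lower bound in the remaining case}\label{sec-hard}

In this section, {\bf H1} and {\bf H2} hold, and $\mu$ is neither increasing nor
log-concave on $(0,M]$. A cell below $S_2^\star$ benefits from early pumping, and a cell
above $S_2^\star$ from late pumping. We balance these two effects so that they cancel at
first order and leave a non-convex second order term.

\subsection{Two reference cells}

\begin{lemma}\label{lem-ref}
There are rational numbers $\ul S_2,T_0,a_+,a_-$ and real numbers $x_+,x_-$ such that,
with $s_\pm:=a_\pm-x_\pm$,
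\[
0<\ul S_2<s_+<a_+<S_2^\star<s_-<a_-<M,\qquad h(s_+)>0>h(s_-),
\]
\[
\Theta(a_\pm,x_\pm)=T_0,\qquad
\kappa:=\frac12\sum_\pm\frac{h'(s_\pm)\mu(s_\pm)x_\pm}{|h(s_\pm)|}>0 .
\]
\end{lemma}

\begin{proof}
We have $S_2^\star<M$. We also have $h'>0$ on some interval, hence at some point where
$h\ne0$. So we can pick $0<s_+<S_2^\star<s_-<M$ with $h(s_+)>0>h(s_-)$ and with $h'>0$
at one of these two points at least. Choose the ratio $x_+/x_-$ so that $\kappa>0$, and
then $x_\pm>0$ so small that $a_\pm:=s_\pm+x_\pm$ satisfy the stated inequalities. The
difference $\Theta(a_+,x_+)-\Theta(a_-,x_-)$ equals
\[
\int_{\ul S_2}^{s_+}\Big(\frac1{a_+-s}-\frac1{a_--s}\Big)\frac{ds}{\mu(s)}
-\int_{s_+}^{s_-}\frac{ds}{\mu(s)(a_--s)} .
\]
It is negative for $\ul S_2=s_+$. It tends to $+\infty$ as $\ul S_2\to0$, since
$\mu(s)\le Cs$. So it vanishes for some $\ul S_2\in(0,s_+)$, which defines $T_0>0$.
Finally, move $(\ul S_2,T_0,a_+,a_-)$ to a nearby rational point. As $\Theta_X<0$, the
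equations $\Theta(a_\pm,x_\pm)=T_0$ have nearby solutions $x_\pm$, and the strict
inequalities persist.
\end{proof}

These numbers depend only on $(\mu,M)$ and are fixed from now on. Let $X_\pm$ solve
\eqref{scalar} on $[0,T_0+1]$ from $x_\pm$, with the constant feed $a_\pm$. Define
\[
\psi_\pm(t):=\Theta_a(a_\pm,X_\pm(t)),\qquad
\chi_\pm(t):=\frac{\psi_\pm(t)-\psi_\pm(0)}{h(s_\pm)} .
\]
Up to normalization, $\psi_\pm$ is the switching function that \cite{RBSDT} computes
along a final arc $u=0$.

\begin{lemma}\label{lem-first}
\begin{enumerate}
\item[i.] The function $\chi_+$ is non-decreasing, with $\chi_+(0)=0$ and
$\chi_+'(0)=1$. On $[0,T_0+1]$,
\begin{equation}\label{chi}
|\chi_--\chi_+-\kappa\chi_+^2|\le C\chi_+^3 .
\end{equation}
\item[ii.] Consider a cell with $S_2(0)+X(0)=a_\pm$ and
$S_1(0)+|X(0)-x_\pm|\le\omega\le1/C$. For any $f$, any control and any $T\le T_0+1$,
its feed $a=S_2+X$ satisfies
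\[
\Big|\Theta(a(T),X(T))-\Theta(a_\pm,X(0))+T-\int_0^T\psi_\pm\,\dot a\,dt\Big|
\le C\omega^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{dTheta}, $\psi_\pm'=\Theta_{aX}\dot X_\pm=h(a_\pm-X_\pm)$. Since
$a_+-X_+<S_2^\star$, the function $\chi_+$ is non-decreasing. The functions $\chi_\pm$
are $C^3$, with $\chi_\pm'(0)=1$ and
$\chi_\pm''(0)=-h'(s_\pm)\mu(s_\pm)x_\pm/h(s_\pm)$. Hence
$\chi_-''(0)-\chi_+''(0)=2\kappa$, and the left side of \eqref{chi} is at most $Ct^3$.
Monotonicity and $\chi_+'(0)=1$ give $t\le C\chi_+(t)$ on $[0,T_0+1]$, which proves i.

For ii, we have $\dot a\ge0$ and $\int_0^T\dot a\le\omega$. By Gronwall's lemma,
$(a,X)$ stays within $C\omega$ of $(a_\pm,X_\pm)$, hence in a fixed compact set on
which $\Theta$ is $C^2$. It remains to integrate
$\frac d{dt}\Theta(a,X)=-1+\Theta_a(a,X)\dot a$, where
$|\Theta_a(a,X)-\psi_\pm|\le C\omega$.
\end{proof}

\subsection{Encoding a graph}

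Consider a graph with vertices $1,\dots,N$ and edge set $E$, and an integer
$0\le k\le N$. Deciding whether there is an independent set of size $k$ is NP-complete
\cite{Ka}. Put $m:=6N+1$. For $z\in\R^N$, define
\[
(Y_{6v-5},\dots,Y_{6v})(z):=6(v-1)\,(1,\dots,1)+
(z_v,\ z_v,\ 4-2z_v,\ 4-2z_v,\ 5+z_v,\ 5+z_v)
\]
for $1\le v\le N$, and $Y_j(z):=6N$ for $j\ge m$. Let $y^z$ be the function equal to
$Y_j(z)$ on $(j-1,j]$. It is non-negative and non-decreasing when $z\in[0,1]^N$.

For $e\in\R^m$, write $z_v:=e_{6v-5}$ and consider the linear system
\begin{equation}\label{lin}
\begin{gathered}
e_{6v-4}=e_{6v-1}=e_{6v}=z_v,\qquad e_{6v-3}=e_{6v-2}=-2z_v,\qquad
0\le z_v\le1\qquad(1\le v\le N),\\
\textstyle\sum_vz_v=k,\qquad z_v+z_{v'}\le1\quad(vv'\in E).
\end{gathered}
\end{equation}
The equations of the first line say that $e_j=Y_j(z)-Y_j(0)$ for $j\le6N$. We rewrite
\eqref{lin} as $I:=12N+2+|E|$ inequalities $A^i\cdot e\le b_i$, with integer data and
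$|A^i_j|\le2$.

All the rows are now stored in a single sequence, which will give the values of $f$.
Set $A^{I+1}:=0$, $d:=Im$, $P:=d+m$ and
\[
q_p:=5(P+1-p)+A^i_j\qquad\mbox{for }p=(i-1)m+j,\quad1\le i\le I+1,\quad1\le j\le m .
\]
These are integers with $q_1>q_2>\dots>q_P=5$. For $0\le p<P$ and a function $y$ on
$[0,P]$, let
\[
\Lambda_p(y):=\sum_{j=1}^{P-p}q_{p+j}\int_{j-1}^jy(r)\,dr,\qquad
\lambda_p:=\Lambda_p(y^0),\qquad D:=\Lambda_{d+2}\big((y^0)^2\big)-200k .
\]

\begin{lemma}\label{lem-id}
Let $z\in\R^N$, $e_j:=Y_j(z)-Y_j(0)$ and $c_v:=12(N-v)+5$. Then
\begin{gather}
\Lambda_{(i-1)m}(y^z)=\lambda_{(i-1)m}+A^i\cdot e\quad(1\le i\le I),\qquad
\Lambda_p(y^z)=\lambda_p\quad(p=d,d+1,d+2),\label{id1}\\
\Lambda_{d+2}\big((y^z)^2\big)=D-200\Big(\sum_vz_v-k\Big)-30\sum_vc_vz_v(1-z_v).
\label{id2}
\end{gather}
\end{lemma}

\begin{proof}
The vector $(1,1,-2,-2,1,1)$ is orthogonal to every arithmetic progression, and
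$e_j=0$ for $j>6N$. For $j\le6N$, the weights of $\Lambda_{(i-1)m}$ are an arithmetic
progression plus $A^i_j$. Those of $\Lambda_d,\Lambda_{d+1},\Lambda_{d+2}$ are
$5(m+1-j)$, $5(m-j)$ and $5(6N-j)$. This gives \eqref{id1}. With $l:=6(v-1)$, the
contribution of the vertex $v$ to the left side of \eqref{id2} is
\[
5\big[(c_v+4)(l+z_v)^2+c_v(l+4-2z_v)^2+(c_v-4)(l+5+z_v)^2\big].
\]
It differs from its value at $z_v=0$ by $30c_v(z_v^2-z_v)-200z_v$.
\end{proof}

\subsection{Construction of the landfill}

Let $\eps$ be the inverse of an integer, and set
\[
\delta:=\eps^2,\qquad\rho:=\eps^6,\qquad\ul S_1:=\rho^2 .
\]
From now on, $O(x)$ denotes a quantity bounded in absolute value by $CN^Cx$, uniformly
in the graph, in $\eps$ and in the control. We shall impose finitely many conditions of
the form $O(\eps)<1$. They all hold for $\eps=1/(C_0N^{C_0})$, where $C_0$ is a large
integer depending only on $(\mu,M)$, and we fix this value.

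Let $Q_p:=\sum_{j>p}q_j$. The law $f$ is the piecewise linear function with nodes
\[
f(0)=0,\qquad f(\rho Q_p+\rho^2)=q_p-\rho,\qquad f(\rho Q_{p-1})=q_p\qquad(1\le p\le P),
\]
and with slope $1$ on $[\rho Q_0,M]$. It satisfies {\bf H0}, and its slopes lie in
$[1/q_1,q_1/\rho^2]$.

A \emph{cell of type $(\pm,p,\beta)$} starts from $S_1(0)=\rho Q_p$ and
$S_2(0)=a_\pm-X(0)$, where $X(0)$ is a rational number such that
\begin{equation}\label{init}
\big|\Theta(a_\pm,X(0))-T_0+\rho Q_p\psi_\pm(0)+\rho\delta h(s_\pm)\beta\big|\le\rho^2 .
\end{equation}
The landfill consists of the $n=I+4$ cells of types
\begin{equation}\label{cells}
\begin{gathered}
\big(+,\ (i-1)m,\ \lambda_{(i-1)m}+b_i\big)\quad(1\le i\le I),\qquad
(+,\ d+1,\ \lambda_{d+1}),\qquad(+,\ d+2,\ \lambda_{d+2}),\\
(-,\ d,\ \lambda_d),\qquad(-,\ d+2,\ \lambda_{d+2}+\kappa\delta D).
\end{gathered}
\end{equation}
Since $\Theta_X<0$, such numbers $X(0)$ exist and equal $x_\pm+O(\rho)$. By {\bf H2},
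quadrature, bisection and finite differences give $x_\pm$, $\psi_\pm(0)$, $h(s_\pm)$ and
$\kappa$ with any inverse polynomial accuracy in polynomial time. A further bisection
gives $X(0)$. So the instance is computed in time polynomial in $N$. Its masses are
$a_\pm+O(\rho)<M$, and it satisfies \eqref{cond} for an integer $L>4\eps^{-11}$ that is
polynomial in $N$.

Given a control and a time $T\le T_0+1$, define for $r\in\R$
\[
\tau(r):=\inf\{t\in[0,T]\;;\;w(t)\ge\rho r\}\quad(\inf\emptyset:=T),\qquad
y:=\frac{\chi_+\circ\tau}\delta .
\]
The function $y$ is non-negative and non-decreasing. By \eqref{chi},
\begin{equation}\label{quad}
\frac{\chi_-\circ\tau}\delta=y+\kappa\delta y^2+O(\delta^2y^3).
\end{equation}

\begin{lemma}\label{lem-key}
If one of the cells \eqref{cells}, of type $(\pm,p,\beta)$, has $S_1(T)\le\ul S_1$, then
\[
\Theta(a(T),X(T))=T_0-T+\eps^8h(s_\pm)
\Big[\Lambda_p\Big(\frac{\chi_\pm\circ\tau}\delta\Big)-\beta\Big]+O(\eps^{12}).
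\]
Moreover, $\ul W=\rho P+O(\rho^2)$.
\end{lemma}

\begin{proof}
Let $f_0$ be the step function equal to $q_j$ on $(\rho Q_j,\rho Q_{j-1}]$, and put
\[
R(s):=\frac1\rho\int_s^{\rho Q_p}\frac{d\sigma}{f(\sigma)},\qquad
R_0(s):=\frac1\rho\int_s^{\rho Q_p}\frac{d\sigma}{f_0(\sigma)} .
\]
On $[\rho^2,\rho Q_0]$, both $f$ and $f_0$ exceed $1$, and $|f-f_0|\le\rho$ outside at
most $P$ intervals of length $\rho^2$. Hence $|R-R_0|\le\gamma$ on $[\rho^2,\rho Q_p]$,
for some $\gamma=O(\rho)$. The map $r=R_0(s)$ sends $[0,\rho Q_p]$ onto $[0,P-p]$, with
$ds=-\rho q_{p+j}\,dr$ on $(j-1,j)$. For $p=0$, this gives
$\ul W=\rho R(\rho^2)=\rho P+O(\rho^2)$.

The variable $S_1$ first reaches a level $s\in[S_1(T),\rho Q_p]$ at time $\tau(R(s))$.
Since $\dot a=-\dot S_1$,
\[
\int_0^T\psi_\pm\,\dot a\,dt=\rho Q_p\psi_\pm(0)
+h(s_\pm)\int_{\rho^2}^{\rho Q_p}\chi_\pm\big(\tau(R(s))\big)\,ds+O(\rho^2).
\]
The function $\chi_\pm$ is Lipschitz, and $\tau$ increases from $0$ to $T$. So
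replacing $R$ by $R_0$ changes the last integral by at most
\[
C\rho q_1\int_\R\big(\tau(r+\gamma)-\tau(r-\gamma)\big)\,dr=2C\rho q_1\gamma T=O(\rho^2).
\]
This integral therefore equals $\rho\Lambda_p(\chi_\pm\circ\tau)+O(\rho^2)$. We conclude
by \eqref{init} and Lemma \ref{lem-first}.ii, with $\omega=O(\rho)$.
\end{proof}

\subsection{Nearly optimal controls and independent sets}

\begin{proposition}\label{prop-yes}
Let $z$ be the indicator vector of an independent set of size $k$. There is a control
with $T(u)\le T_0+\eps^{11}/4$ for which $y=y^z+O(\eps^4)$ on $(0,P]$.
\end{proposition}

\begin{proof}
For $1\le j\le P+1$, let $t_j=O(\delta)$ solve $\chi_+(t_j)=\delta Y_j(z)$. These times
are non-decreasing. Take $u=1$ on the intervals $[t_j+(j-1)\rho,\,t_j+j\rho]$, and
$u=0$ elsewhere. The intervals do not overlap and end before $T_0$, and
$w(T_0)=\rho(P+1)\ge\ul W$.

Let $T:=T_0+\eps^{11}/4$. On $(j-1,j]$, one has $\tau=t_j+O(\rho)$, so that
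$y=y^z+O(\eps^4)$. The vector $e$ of Lemma \ref{lem-id} satisfies \eqref{lin}, and
$\Lambda_{d+2}((y^z)^2)=D$. By \eqref{id1}, \eqref{quad} and $\kappa>0$, the bracket in
Lemma \ref{lem-key} is at most $O(\eps^4)$ for the cells with sign $+$, and at least
$-O(\eps^4)$ for the two cells with sign $-$. So $\Theta\le-\eps^{11}/4+O(\eps^{12})<0$
in every cell at time $T$.
\end{proof}

\begin{proposition}\label{prop-no}
Suppose that, for some measurable control, the state is in $\mathcal T$ at time
$T:=T_0+\eps^{11}$. Put $e_j:=\int_{j-1}^jy-Y_j(0)$ and $z_v:=e_{6v-5}$. Then $z$ is
within $O(\eps)$ of the indicator vector of an independent set of size $k$.
\end{proposition}

\begin{proof}
\emph{Step 1: the constraints given by the cells.} Every cell has $\Theta\le0$ at time
$T$. By Lemma \ref{lem-key},
\begin{equation}\label{plus}
\Lambda_p(y)\le\beta+O(\eps^3)\qquad\mbox{for each cell }(+,p,\beta).
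\end{equation}
Take $p=0$. As $y\ge0$, we get $\int_m^{m+1}y=O(1)$, and so $y=O(1)$ on $[0,m]$ by
monotonicity. The two cells with sign $-$ only involve $y$ on $[0,m]$. Hence Lemma
\ref{lem-key} and \eqref{quad} give
\begin{equation}\label{minus}
\Lambda_p(y)+\kappa\delta\Lambda_p(y^2)\ge\beta-O(\eps^3)\qquad
\mbox{for each cell }(-,p,\beta).
\end{equation}

\emph{Step 2: the linear system.} Let $F_p:=\Lambda_p(y)-\lambda_p=\sum_jq_{p+j}e_j$. By
\eqref{plus} and \eqref{minus}, each of $F_d$, $-F_{d+1}$ and $F_{d+2}$ is at least
$-O(\delta)$. The same then holds for
\[
5\sum_{j\le m}(m+1-j)e_j=F_d,\qquad5\sum_{j\le m}e_j=F_d-F_{d+1},\qquad
5e_m=F_d-2F_{d+1}+F_{d+2}.
\]
For $j>m$, monotonicity of $y$ gives $e_j\ge e_m\ge-O(\delta)$. For $p=(i-1)m$, with
$e=(e_1,\dots,e_m)$, we obtain
\[
F_p=A^i\cdot e+5\sum_{j\le m}(m+1-j)e_j+5(d-p)\sum_{j\le m}e_j
+\sum_{m<j\le P-p}q_{p+j}e_j\ \ge\ A^i\cdot e-O(\delta).
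\]
Together with \eqref{plus}, this shows that $e$ satisfies \eqref{lin} up to
$O(\delta)$.

\emph{Step 3: the shape of $y$.} By Step 2, the mean of $y$ on $(j-1,j)$ is
$Y_j(z)+O(\delta)$ for $j\le6N$. Let $j<6N$ be odd, so that $Y_j(z)=Y_{j+1}(z)$. As $y$
is monotone, $y(j)$ lies between the two corresponding means, and
\[
\int_{j-1}^{j+1}|y-y(j)|=\int_j^{j+1}y-\int_{j-1}^jy=O(\delta).
\]
Thus $\int_0^{6N}|y-y^z|=O(\delta)$. Both functions are $O(1)$ on $(0,6N]$, so
$\Lambda_{d+2}(y^2)=\Lambda_{d+2}((y^z)^2)+O(\delta)$.

\emph{Step 4: integrality.} Subtract \eqref{plus} from \eqref{minus} for $p=d+2$, and
divide by $\kappa\delta=\kappa\eps^2>0$. This gives $\Lambda_{d+2}(y^2)\ge D-O(\eps)$.
By Step 3, \eqref{id2} and $\sum_vz_v=k+O(\delta)$,
\[
\sum_vc_vz_v(1-z_v)\le O(\eps).
\]
Each $z_v$ is within $O(\delta)$ of $[0,1]$, so each term is at least $-O(\delta)$.
Therefore $z_v(1-z_v)=O(\eps)$ for all $v$, and $z$ is within $O(\eps)$ of a vector of
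$\{0,1\}^N$. This vector satisfies the second line of \eqref{lin} with errors
$O(\eps)<1$. Being integral, it satisfies it exactly.
\end{proof}

\begin{theo}\label{th-hard}
Assume {\bf H0}--{\bf H2}, and that $\mu$ is neither increasing nor log-concave on
$(0,M]$. Then $\mathcal P(\mu,M)$ is NP-hard. This remains true for a fixed threshold
$\ul S_2<S_2^\star$ depending only on $(\mu,M)$, and for instances in which all cells
but two have mass $M_i<S_2^\star$.
\end{theo}

\begin{proof}
If the graph has an independent set of size $k$, then $T^\star\le T_0+\eps^{11}/4$ by
Proposition \ref{prop-yes}. Otherwise $T^\star>T_0+\eps^{11}$, by Proposition
\ref{prop-no} and the invariance of $\mathcal T$ under $u=0$. Since
$1/L<\eps^{11}/4$, comparing the output with $T_0+\eps^{11}/2$ decides between these
cases. The cells with sign $+$ have mass $a_++O(\rho)<S_2^\star$.
\end{proof}

The construction also gives an obstruction that needs no complexity assumption. Call
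$u$ \emph{locally optimal} if $T(u')\ge T(u)$ whenever the pumping time of $u'$ is
uniformly close enough to that of $u$ on $[0,T(u)]$. This implies local optimality in
$L^1$.

\begin{corollary}\label{cor-many}
Under the assumptions of Theorem \ref{th-hard}, for every $N\ge1$ there is an instance
with $12N+6$ cells which has at least $\binom N{\lfloor N/2\rfloor}$ locally optimal
controls, with distinct trajectories before the entry into the target.
\end{corollary}

\begin{proof}
Take the graph without edges, $k=\lfloor N/2\rfloor$ and $T=T_0+\eps^{11}$. The
functions $w$ on $[0,T]$ whose entry time is at most $T$ form a compact set
$\mathcal W$. Since $\ul W>\rho m$, the restriction of $\tau$ to $[0,m]$ is determined
before the entry time, and it does not change if the pump is stopped then. So
Proposition \ref{prop-no} assigns to each $w\in\mathcal W$ a set of $k$ vertices, by
rounding $z$.

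Uniform convergence of $w$ implies almost everywhere convergence of $\tau$ on $[0,m]$.
Hence $z$ is continuous on $\mathcal W$, and the assigned set is locally constant. By
Proposition \ref{prop-yes}, every set of $k$ vertices occurs. Thus $\mathcal W$ splits
into $\binom Nk$ non-empty compact parts, and the entry time attains a minimum on each
of them. A control close to such a minimizer, with a smaller entry time, would belong
to the same part, which is impossible.
\end{proof}

\section{Usual growth functions and discussion}\label{sec-ex}

With positive rational parameters, the functions below satisfy {\bf H1} and {\bf H2}.
The Monod function is increasing. The exponential inhibition law \cite{Ed}
\[
\mu(s)=\frac{\bar\mu s}{K_s+s}\,e^{-s/K_I}
\]
satisfies $(\ln\mu)''=(K_s+s)^{-2}-s^{-2}<0$. For both, Theorem \ref{th-easy} applies
whatever the value of $M$. The Haldane function behaves differently.

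\begin{corollary}\label{cor-haldane}
Let $\mu(s)=\bar\mu s/(K_s+s+s^2/K_I)$, with positive rational parameters. Let
$M_c:=\xi_0\sqrt{K_sK_I}$, where $\xi_0>2$ is the unique positive root of
\[
\xi^4-4\xi^2-2\sqrt{K_I/K_s}\;\xi-1=0 .
\]
Then $\mathcal P(\mu,M)$ can be solved in polynomial time if $M\le M_c$, and is NP-hard
if $M>M_c$.
\end{corollary}

\begin{proof}
With $\xi:=s/\sqrt{K_sK_I}$ and $b:=\sqrt{K_I/K_s}$, the function $1/\mu$ is
proportional to $g(\xi):=\xi^{-1}+b+\xi$. So $(\ln\mu)''$ has the sign of
$g'^2-gg''=1-4\xi^{-2}-2b\xi^{-3}-\xi^{-4}$. This expression increases with $\xi$, is
negative at $\xi=2$ and tends to $1$. Thus $\mu$ is log-concave on $(0,M]$ exactly when
$M\le M_c$. Its maximum is at $\xi=1$, so it is not increasing on $(0,M]$ when $M>M_c$.
\end{proof}

All the parameter sets simulated in the arXiv version of \cite{RBSDT} have
$M<2\sqrt{K_sK_I}$, and so lie on the tractable side. The margin can be small. Their
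Case I has $K_s=2$, $K_I=0.23$ and $M=1.3$, while $M_c\approx1.445$. The same growth
function with $M=1.5$ gives an NP-hard problem.

Theorem \ref{th-hard} is a worst-case statement. Its instances have many cells, small
unsolubilized loads and a law $f$ with many pieces, and the accuracy tends to zero
polynomially with $n$. We do not claim hardness for a fixed accuracy, and we do not know
whether it holds for a linear $f$. The lower bound passes to any class of models with
exchanges between cells in which the exchange rates may vanish. In contrast, the proof
of Theorem \ref{th-easy} uses the absence of exchanges.

\section{Conclusion}

For a homogeneous landfill, unimodality of the growth function is enough for the
analysis of \cite{RBSDT}. For non-interacting cells under a common flow, there are three
regimes within the setting of Section \ref{sec-model}.
\begin{itemize}
\item Without inhibition, one switching suffices for any number of cells.
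\item With log-concave inhibition, a nearly optimal schedule is found by convex
programming and a search over the total pumping time.
\item With any other inhibition, approximating the minimal time is NP-hard, and local
optimality conditions can leave exponentially many candidates.
\end{itemize}
In particular, the choice between the Haldane law and the exponential law of inhibition
can decide whether the inhomogeneous problem is tractable. It would be of interest to
know whether log-concavity still suffices when leachate flows between the cells.

\end{document}
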